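\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
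\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}

\title{\LARGE\bf Distributed Functional Observers of Nearly Minimal Worst-Case Order on Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nodes of a network measure a noise-free, discrete-time LTI system of dimension $n$, and each node requests its own set of linear functions of the state. The sets may overlap arbitrarily. We ask how many observer states per node are needed. For every connected undirected network of $N$ nodes with bounded degree, and every pattern of at most $n/2$ requests per node, two families of cut inequalities define a number $\kappa$ that answers this question in the worst case over plants, up to a factor $O(\log^4(Nn))$. A periodic linear observer of order $O(\kappa\log^4(Nn))$ exists whenever a centralized observer exists. Conversely, suppose the plant has distinct non-decaying modes and no requesting set of nodes has more measurements than distinct requests. Then, for almost every choice of the functions, every linear observer, time-varying or not, has order $\Omega(\kappa)$. On grids with disjoint requests of equal size, the bounds agree up to a constant. For one function per node on a square grid with $N\ge n^{2/3}$, the worst-case minimal order is $\Theta(n^{1/3})$, whereas time-invariant observers need order $\Omega(n^{1/2})$.
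\end{abstract}

\section{Introduction}
Let a plant with state $\bx[k]\in\mathbb{R}^n$ be watched by $N$ sensor nodes, according to
\begin{equation}
\bx[k+1]=\bA\bx[k],\qquad \by_i[k]=\bC_i\bx[k]\in\mathbb{R}^{p_i},\quad i=1,\dots,N.
\label{eq:plant}
\end{equation}
We allow $p_i=0$, and write $\bC$ for the stack of the $\bC_i$. Neighboring nodes communicate once per time-step. The quantities of interest are the $m$ entries of
\begin{equation}
\bpsi[k]=\bL\bx[k],\qquad \bL\in\mathbb{R}^{m\times n}.
\label{eq:func}
\end{equation}
Node $i$ \emph{requests} the entries indexed by a set $\cR_i\subseteq\{1,\dots,m\}$, and we call this sub-vector $\bpsi_i[k]$. For instance, an actuator may request only its own component of a state feedback, while a cluster of nodes shares an alarm signal. The number $m$ may exceed $n$.

Mitra and Sundaram \cite{MS17} introduced this problem with all nodes requesting the same functions. Their observer reconstructs, at each node, an $\bA$-invariant space of functions containing the rows of $\bL$. They left two questions open: how small the order of a distributed functional observer can be, and what happens when different clusters want different functions. This paper treats the two questions together.

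In the centralized setting, conditions for an observer whose order equals the number of functions are given in \cite{darouach}, and the minimal order with assignable poles is the subject of the recent preprint \cite{fernando}. Distributed state observers \cite{park,wang,MS18} keep at least $n$ states per node, and the reduced-order design in \cite{han} saves only the locally measured directions.\footnote{In \cite{alexandru}, nodes keep and exchange scalar states. The guarantee there is that the plant and network together are observable from each node; the memory needed to carry out the reconstruction is not part of the scalar state.} The design in \cite{MS17} also has order $n$ when $\bA$ has distinct eigenvalues and $\bL$ is generic, because no proper invariant space then contains the rows of $\bL$.

Our contribution is to determine the minimal order, in the worst case over plants and up to a factor $O(\log^4(Nn))$, for every connected undirected graph of bounded degree and every pattern of at most $n/2$ requests per node (Theorem \ref{thm:main}). The upper bound uses periodic gains. When every node of an $N_1\times N_2$ grid, $N_1\le N_2$, requests $r\le n/2$ functions of its own, the logarithms disappear and the worst-case minimal order is
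\[
\Theta\Big((r^2n)^{1/3}+\sqrt{rn/N_1}+n/N\Big)
\]
(Theorem \ref{thm:grid}). Time-invariant observers need order $\Omega(\sqrt{rn})$ in that setting, so constant gains can cost a power of $n$ even though the plant and the network are time-invariant.

\section{System Model}
\subsection{Notation}
The communication graph is $\cG=(\cV,\mathcal{E})$, and $\mathcal{N}_i$ consists of $i$ and its neighbors. For $S\subseteq\cV$, we write $\cG[S]$ for the induced subgraph, $\partial S$ for the set of edges with exactly one end in $S$, and
\[
r(S)=\Big|\bigcup_{i\in S}\cR_i\Big|,\qquad p(S)=\sum_{i\in S}p_i,\qquad r_{\max}=\max_i|\cR_i|.
\]
Every function is requested somewhere, so $r(\cV)=m$. The matrix $\bL_S$ collects the $r(S)$ rows requested in $S$, and $\bC_S$ the $p(S)$ rows measured in $S$. The stack of $\mathbf{M},\mathbf{M}\bA,\dots,\mathbf{M}\bA^{T-1}$ is $\cO_T(\mathbf{M})$. Logarithms are to base $2$, and $\Lambda=\log(Nn)$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the degree bound $\Delta$ below, unless we say otherwise.

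\subsection{Problem Formulation}
The following assumption is in force throughout.
\begin{assumption}
\label{as:graph}
The graph $\cG$ is undirected and connected, has $N\ge2$ nodes, and has maximum degree at most $\Delta$. Also, $1\le r_{\max}\le n/2$.
\end{assumption}

Each node keeps a state $\bz_i[k]\in\mathbb{R}^q$ and runs
\begin{equation}
\begin{split}
\bz_i[k+1]&=\sum_{j\in\mathcal{N}_i}\big(\mathbf{F}_{ij}[k]\bz_j[k]+\mathbf{G}_{ij}[k]\by_j[k]\big),\\
\hat{\bpsi}_i[k]&=\mathbf{H}_i[k]\bz_i[k]+\mathbf{K}_i[k]\by_i[k].
\end{split}
\label{eq:obs}
\end{equation}
We call \eqref{eq:obs} an \emph{observer of order $q$} if $\hat{\bpsi}_i[k]-\bpsi_i[k]\to\mathbf{0}$ for all $i$ and all initial states of the plant and the nodes. The gains are designed offline and may vary arbitrarily with $k$. The order counts every signal value that a node stores, including those it merely relays. As usual, it does not count the gains.

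The triple $(\bA,\bC,\bL)$ is \emph{functionally detectable} if $\bL\bA^k\bx\to\mathbf{0}$ for every $\bx$ in the unobservable subspace of $(\bA,\bC)$. No observer, even a centralized one, exists otherwise, since such an initial state cannot be told apart from $\mathbf{0}$.

\begin{problem}[Minimal Order Problem]
Given $\cG$, $n$ and the sets $\cR_i$, find the least $q^\star$ such that every functionally detectable triple $(\bA,\bC,\bL)$, with any measurement dimensions $p_i$, has an observer of order $q^\star$.
\end{problem}

Our answer is expressed through the following quantity.
\begin{definition}[Cut Order]
The cut order $\kappa$ is the least positive integer $q$ such that
\begin{align}
r(S)&\le q\,|\partial S| &&\text{for all } S\subseteq\cV \text{ with } |S|\le n/q,\label{eq:cutA}\\
r(S)&\le q\,|\partial S|+|S|\sqrt{q^3/n} &&\text{for all } S\subseteq\cV.\label{eq:cutB}
\end{align}
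\end{definition}
Both conditions hold for $q=n$, so $\kappa\le n$. Taking $S=\cV$ gives
\begin{equation}
\kappa>n/N,\qquad \kappa\ge (m/N)^{2/3}n^{1/3}.
\label{eq:global}
\end{equation}

\section{Motivation}
\label{sec:lower}
This section shows where the two conditions come from. Condition \eqref{eq:cutA} says that a set of nodes too small to store the plant state must import all the functions it requests. Condition \eqref{eq:cutB} says that a larger set can produce only about $\sqrt{q^3/n}$ functions per node and must import the rest. The next assumption is used for lower bounds only.

\begin{assumption}
\label{as:lower}
The matrix $\bA$ has $n$ distinct eigenvalues, all of modulus at least $1$. Moreover, $p(S)\le r(S)$ whenever $r(S)\ge1$.
\end{assumption}

The second part holds for every request pattern if the network has a single scalar measurement. If the sets $\cR_i$ are disjoint, it holds whenever $p_i\le|\cR_i|$ for all $i$. It always implies $p_j\le r_{\max}$: apply it to $\{j\}$ if $\cR_j\ne\emptyset$, and otherwise to $\{i,j\}$ with $\cR_i\neq\emptyset$.

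\begin{lemma}
\label{lem:window}
Let $(\bA,\bC)$ satisfy Assumption \ref{as:lower}. For Lebesgue-almost every $\bL$, the existence of an observer of order $q$ implies $q\ge r_{\max}$ and the following. For every $S$ with $r(S)\ge1$ and every integer $1\le T\le n$, put $d=q|S|+(q+r_{\max})|\partial S|(T-1)$. Then
\begin{itemize}
\item[(i)] $r(S)T\le d$, provided that $2r(S)T\le n$;
\item[(ii)] $r(S)\,n\le g+nd/T$, where $g=2(\Delta+2)q^2|S|T$. If the observer is time-invariant, one may take $g=2(\Delta+2)q^2|S|$.
\end{itemize}
\end{lemma}

\begin{proof}
For each function requested in $S$, select one node of $S$ that requests it.\footnote{Part (i) is an information-flow argument in the spirit of \cite{thompson}. Part (ii) counts parameters, as is common in algebraic complexity \cite{PS}; the added difficulty is that the estimates are correct only in the limit, while the gains may be unbounded.} Stack the selected estimates at times $k,\dots,k+T-1$. By \eqref{eq:obs}, the stack equals
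\begin{equation}
\boldsymbol{\Phi}(\theta_k)\bu+\boldsymbol{\Gamma}(\theta_k)\,\cO_T(\bC_S)\bx[k].
\label{eq:window}
\end{equation}
Here $\bu$ lists the states in $S$ at time $k$, and the states and measurements of the outside neighbors of $S$ at times $k,\dots,k+T-2$. It has at most $d$ entries. The vector $\theta_k$ lists the gains used in $S$ during the window, and $\boldsymbol{\Phi},\boldsymbol{\Gamma}$ are fixed polynomial matrices.

Start all nodes at zero. Since $\bA$ is invertible, \eqref{eq:window} equals $\mathbf{M}_k\bx[k]$ for some matrix $\mathbf{M}_k$. Let $\be_1,\dots,\be_n$ be complex eigenvectors of $\bA$, with eigenvalues $\lambda_j$. The estimation errors for $\bx[0]=\lambda_j^{-k}\be_j$ are $\lambda_j^{-k}$ times those for $\bx[0]=\be_j$, and $|\lambda_j^{-k}|\le1$. Therefore
\begin{equation}
\mathbf{M}_k\to\cO_T(\bL_S)\quad\text{as } k\to\infty.
\label{eq:limit}
\end{equation}
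There are countably many triples $(q,S,T)$, so we may exclude a null set of matrices $\bL$ for each one separately.

(i) The space $K=\ker\cO_T(\bC_S)$ has dimension at least $n-p(S)T\ge r(S)T$. By \eqref{eq:window} and \eqref{eq:limit}, the restriction of $\cO_T(\bL_S)$ to $K$ has rank at most $d$. On the other hand, the complexification of $K$ projects onto some $r(S)T$ of the coordinates in the basis $(\be_j)$. Split these coordinates into $r(S)$ groups of size $T$, and let each row of $\bL_S$ sum one group. For this complex $\bL_S$ the restriction has rank $r(S)T$, because Vandermonde matrices with distinct nodes are invertible. Some minor of that size is thus a nonzero polynomial in $\bL_S$, and it is nonzero for almost every real $\bL$. This proves (i). Taking $T=1$ and $S=\{i\}$ gives $q\ge r_{\max}$.

(ii) Since $p_j\le r_{\max}\le q$, a node uses at most $2(\Delta+2)q^2$ scalar gains per step. So $\theta_k$ has at most $g$ entries; in the time-invariant case we list each gain once. Work over $\mathbb{C}$, let $Y$ be the image of $\cO_T(\bC_S)$, and define
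\[
W(\theta)=\big\{(\boldsymbol{\Phi}(\theta)\bu+\boldsymbol{\Gamma}(\theta)\by,\ \by):\ \bu \text{ arbitrary},\ \by\in Y\big\}\subseteq\mathbb{C}^{r(S)T}\oplus Y.
\]
Let $d^*\le d+\dim Y$ be the largest dimension of $W(\theta)$. It is attained on a dense Zariski-open set, on which $\theta\mapsto W(\theta)$ is a morphism into the Grassmannian of $d^*$-dimensional subspaces. The Zariski closure $\mathcal{W}$ of its image is compact and has dimension at most $g$. Approximating any $\theta$ by points of the open set shows that every $W(\theta)$ is contained in a member of $\mathcal{W}$.

Put $\bv_j=(1,\lambda_j,\dots,\lambda_j^{T-1})^{\top}$. By \eqref{eq:window}, $W(\theta_k)$ contains $(\mathbf{M}_k\be_j,\bv_j\otimes\bC_S\be_j)$ for all $j$. By \eqref{eq:limit} and compactness, some $W\in\mathcal{W}$ satisfies
\begin{equation}
(\bv_j\otimes\bL_S\be_j,\ \bv_j\otimes\bC_S\be_j)\in W,\qquad j=1,\dots,n.
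\label{eq:incidence}
\end{equation}

We now bound the dimension of the algebraic set of all pairs $(W,\bL_S)$, with $W\in\mathcal{W}$ and $\bL_S$ complex, that satisfy \eqref{eq:incidence}. If $W$ occurs in such a pair, it projects onto $Y$. Hence $W_0=\{\mathbf{w}:(\mathbf{w},\mathbf{0})\in W\}$ has dimension $d^*-\dim Y\le d$. For this $W$, the vector $\bL_S\be_j$ ranges over a coset of $U_j=\{\mathbf{a}:\bv_j\otimes\mathbf{a}\in W_0\}$. Any $T$ of the $\bv_j$ are independent, so the dimensions of any $T$ of the $U_j$ add up to at most $d$. Averaging gives $\sum_j\dim U_j\le nd/T$.

The set of pairs therefore has dimension at most $g+nd/T$. If this is less than $r(S)n$, all matrices $\bL_S$ that occur lie in a proper algebraic subset of $\mathbb{C}^{r(S)\times n}$, whose real points form a null set.
\end{proof}

\begin{proposition}
\label{prop:lower}
Let $(\bA,\bC)$ satisfy Assumption \ref{as:lower}. For almost every $\bL$, every observer has order $q\ge\kappa/(4\Delta+9)$. Every time-invariant observer also satisfies $q^2\ge mn/((2\Delta+5)N)$.
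\end{proposition}

\begin{proof}
In Lemma \ref{lem:window} we have $d/T\le q|S|/T+2q|\partial S|$. For the first claim we may assume $q\le n$. Let $r(S)\ge1$.

If $|S|\le n/(8q)$, then $r(S)\le q|S|\le n/8$. Part (i) with $T=\lfloor n/(2r(S))\rfloor\ge n/(4r(S))$ gives $r(S)\le r(S)/2+2q|\partial S|$, that is, $r(S)\le4q|\partial S|$. For any $S$, part (ii) with $T=\lceil\sqrt{n/q}\,\rceil\le2\sqrt{n/q}$ gives
\[
r(S)\le 2q|\partial S|+(4\Delta+9)|S|\sqrt{q^3/n}.
\]
Thus the integer $(4\Delta+9)q$ satisfies \eqref{eq:cutA} and \eqref{eq:cutB}.

For the second claim, part (ii) with $S=\cV$ and $T=n$ gives $mn\le2(\Delta+2)q^2N+qN$.
\end{proof}

When each node requests one function of its own, the last bound is $\Omega(\sqrt n)$, whereas \eqref{eq:cutB} asks only for $n^{1/3}$. A design that approaches $\kappa$ must therefore vary in time. It must also work although no node can store more than a small part of the plant state.

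\section{Leader Districts}
In \cite{MS17}, leader nodes estimate the functions and the other nodes follow them. In our design the leaders are groups of nodes that hold a copy of the plant jointly. This section selects the groups and decides which group serves which request.

Call $D\subseteq\cV$ \emph{$T$-routable} if, for every permutation $\sigma$ of $D$, there are paths in $\cG[D]$ from each $v$ to $\sigma(v)$, each with at most $T$ edges, such that each edge lies on at most $T$ of them. Say that $D$ has \emph{expansion $\varphi$} if every $X\subseteq D$ with $|X|\le|D|/2$ is joined to $D\setminus X$ by at least $\varphi|X|$ edges. We use four known results, in which $\gamma\ge1$ depends only on $\Delta$.
\begin{itemize}
\item[(F1)] The nodes of a connected graph can be listed so that consecutive nodes are at distance at most $3$ \cite{sekanina}.
\item[(F2)] A set $D$ with expansion $\varphi>0$ is $T$-routable for every $T\ge\gamma\log|D|/\varphi$ \cite{LR}.
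\item[(F3)] For any edge lengths $\ell_e\ge0$, the set $\cV$ can be partitioned into parts of diameter at most $1/4$ in the resulting shortest-path distance, with at most $\gamma\log N\sum_e\ell_e$ edges joining different parts \cite{LR}.
\item[(F4)] Packets on given paths of length at most $T$, with at most $T$ paths per edge, can be scheduled to arrive within $O(T)$ steps, with $O(1)$ packets queued at each edge at any time \cite{LMR}.
\end{itemize}

\begin{definition}[District]
Let $w$ be a positive integer, let $\mu=\lceil 2n/w\rceil$, and let $T$ be an integer with $\sqrt\mu\le T\le\mu$. A set $D\subseteq\cV$ is a $(w,T)$-district if $\cG[D]$ is connected, $|D|\ge4n/w$, and either $T=\mu$ or $D$ is $T$-routable.
\end{definition}

Put $b=\lceil\mu/T\rceil$, so that $b\le T$. Since $2\mu-2<4n/w$, we have $bT\le2\mu-1\le|D|$.

\begin{definition}[Teams and Cells]
List a $(w,T)$-district by applying (F1) to $\cG[D]$. Its teams are the successive runs of $bT$ nodes in the list, together with the last $bT$ nodes if some nodes are left over. Each team is divided into $b$ runs of $T$ nodes, called cells.
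\end{definition}

Each node of a district lies in one or two cells. We show in Section \ref{sec:design} that each cell can produce $w$ functions with $O(w)$ states per node. Well-connected districts have short cells, and so produce more. The next lemma says that enough such capacity can always be found. Its proof is a nested form of expander decomposition (compare \cite{KVV,racke}).

\begin{lemma}
\label{lem:districts}
Let $w=4\kappa$. There are integers $T_0>\dots>T_J$, with $J=O(\Lambda)$, and for each level $j$ a possibly empty family of disjoint $(w,T_j)$-districts, with the following property. If $\mathcal{Z}$ is the collection of the cells of all these districts, then
\begin{equation}
r(X)\le\alpha|\partial X|+\beta\sum_{Z\in\mathcal{Z}}\frac{|X\cap Z|}{|Z|}\qquad\text{for all } X\subseteq\cV,
\label{eq:supply}
\end{equation}
where $\Lambda\le\alpha=O(\kappa\Lambda)$ and $\Lambda\le\beta=O(\kappa\Lambda^2)$. Moreover, $|\mathcal{Z}|\le2Nn$.
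\end{lemma}

\begin{proof}
We first describe how to split a set $D$, given $\varphi>0$. Call an edge of $\cG[D]$ \emph{cut} by a partition of $D$ if its ends lie in different parts. Choose a partition that minimizes
\[
(\text{number of cut edges})+\varphi\sum_{\text{parts } B}|B|\log|B|.
\]
Separating from a part $B$ a subset $X$ with $|X|\le|B|/2$ lowers the second term by at least $\varphi|X|$. Hence every part has expansion $\varphi$, and in particular is connected.

Next take any $X\subseteq D$, remove its nodes from their parts, and make $X$ a new part. No edge inside $X$ remains cut, only edges from $X$ to $D\setminus X$ can become cut, and the second term rises by at most $\varphi\Lambda|X|$. By minimality,
\begin{equation}
\#\{\text{cut edges inside } X\}\le\#\{\text{edges from } X \text{ to } D\setminus X\}+\varphi\Lambda|X|.
\label{eq:split}
\end{equation}

Here $\mu=\lceil n/(2\kappa)\rceil\le n/\kappa$. Set $T_0=\mu$ and $T_j=\max\{\lceil T_{j-1}/2\rceil,\lceil\sqrt\mu\,\rceil\}$, stopping at the first $J$ with $T_J=\lceil\sqrt\mu\,\rceil$. The only district of level $0$ is $\cV$, which is large enough by \eqref{eq:global}. For $j\ge1$, split each district of level $j-1$ with $\varphi=\gamma\Lambda/T_j$. By (F2), the parts with at least $n/\kappa$ nodes are $(w,T_j)$-districts, and they form level $j$. The smaller parts are set aside and never split again. There are at most $\mu\le n$ levels, each with at most $2N$ cells.

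Fix $X\subseteq\cV$, and let $X_j$ be the portion of $X$ covered by level $j$. The parts set aside and the districts of level $J$ together partition $\cV$. Let $\chi$ count the edges inside $X$ that this partition cuts. Apply \eqref{eq:split} to $X\cap D$ for every district $D$ that was split. Since $T_{j-1}\le2T_j$, we get
\[
\chi\le J|\partial X|+2\gamma\Lambda^2\sum_{j<J}|X_j|/T_j.
\]
The function $r$ is subadditive. For each part $B$ of the final partition, bound $r(X\cap B)$ by \eqref{eq:cutA} if $B$ was set aside, and by \eqref{eq:cutB} otherwise. Using $T_J\le2\sqrt{n/\kappa}$, we obtain
\[
r(X)\le\kappa\big(|\partial X|+2\chi\big)+2\kappa|X_J|/T_J.
\]
The cells of level $j$ have size $T_j$ and cover $X_j$, so \eqref{eq:supply} follows.
\end{proof}

A function requested by many nodes should be produced in few places and then shared. We arrange this by repeatedly merging requests, using randomized rounding \cite{RT} at each stage.

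\begin{lemma}
\label{lem:assign}
With $\mathcal{Z}$ as in Lemma \ref{lem:districts}, there is a collection of triples $(f,Z,\cT)$, where $f\in\{1,\dots,m\}$, $Z\in\mathcal{Z}$, and $\cT$ is a tree in $\cG$ that meets $Z$, such that:
\begin{itemize}
\item[(i)] if $f\in\cR_i$, then $i$ lies in the tree of some triple with index $f$;
\item[(ii)] each cell occurs in $O(\kappa\Lambda^3)$ triples, and each edge lies in the trees of $O(\kappa\Lambda^3)$ triples.
\end{itemize}
\end{lemma}

\begin{proof}
A request is a pair $\rho=(i,f)$ with $f\in\cR_i$. There are at most $Nn$ requests, all initially \emph{active}. We work in phases. Suppose $M\ge1$ requests are active. A \emph{route} for an active request $(i,f)$ is a path from $i$ of one of two kinds: it ends at the node of another active request for $f$, or it names a cell and ends at a node of that cell. Routes of the second kind may have no edges.

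Consider the linear program that puts nonnegative weights on routes and maximizes their total. It allows weight at most $1$ on the routes of each request, at most $\alpha'=\gamma\Lambda\alpha$ on the routes through each edge, and at most $\beta$ on the routes naming each cell. We claim that its value is at least $M/4$.

A feasible dual solution consists of numbers $y_\rho,\ell_e,\pi_Z\ge0$ such that, for each route of $\rho$, the sum of $y_\rho$, the $\ell$-length of the route, and the price $\pi_Z$ of its named cell (if any) is at least $1$. Its cost is $\sum y_\rho+\alpha'\sum\ell_e+\beta\sum\pi_Z$. Call an active request \emph{cheap} if $y_\rho<1/2$. A cheap request is at distance more than $1/2$ from every other active request for its function, and every cell within distance $1/4$ of it has price above $1/4$.

Apply (F3), and let $X^1,X^2,\dots$ be the parts that contain cheap requests. The cheap requests in one part concern different functions, and every cell meeting such a part has price above $1/4$. By \eqref{eq:supply}, the number of cheap requests is at most
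\[
\sum_s r(X^s)\le2\alpha'\sum_e\ell_e+4\beta\sum_Z\pi_Z.
\]
At most $2\sum y_\rho$ active requests are not cheap. So $M$ is at most four times the dual cost, and the claim follows by duality.

Now let each active request independently choose at most one route, using the optimal weights as probabilities. The number of chosen routes is at most $M$ and has mean at least $M/4$, so it is at least $M/8$ with probability at least $1/8$. By Chernoff's bound, a sum of independent indicators with mean at most $\nu$ reaches $6\nu$ with probability at most $2^{-6\nu}$. There are at most $2(Nn)^2$ edges and cells, and $\alpha',\beta\ge\Lambda$. So the probability that some edge carries $6\alpha'$ or more routes, or some cell is named $6\beta$ or more times, is at most $2(Nn)^{-4}<1/8$. Fix an outcome with at least $M/8$ routes and no such overload.

Regard each chosen route as a pointer from its request to another request or to a cell. Cycles of pointers are disjoint and have length at least $2$. Discard one route from each cycle. At least $M/16$ routes remain; keep them and deactivate the requests they start from.

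After $O(\Lambda)$ phases no request is active. A kept pointer leads to a cell, or to a request deactivated in the same or a later phase, so the kept pointers contain no cycle. From every request they therefore lead to a route that names a cell. For each such final route, take the union of that route and all routes leading to it. This is a connected subgraph associated with a single function, and a spanning tree of it gives a triple. Each kept route contributes to one triple. Hence each edge is used $O(\alpha'\Lambda)$ times and each cell $O(\beta\Lambda)$ times.
\end{proof}

\section{Distributed Functional Observer Design}
\label{sec:design}
We describe \eqref{eq:obs} as a program. In one step, a node may overwrite its registers by any linear function of the registers and measurements in its neighborhood. A fixed periodic schedule of such steps is a system \eqref{eq:obs} with periodic gains. A value is \emph{available} at a node if it is a prescribed linear function of that node's current registers.

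\begin{proposition}
\label{prop:design}
Let $(\bA,\bC)$ be observable, with state dimension at most $n$, and consider a family of disjoint $(w,T)$-districts. Assign to each cell at most $w$ row vectors $\bl$, and to each of these rows a node of the cell, called its outlet. There is a periodic system \eqref{eq:obs} of order $O(w)$ in which every assigned $\bl\bx[k]$ is available at its outlet at time $k$. This holds for all initial conditions and all $k\ge k_0$, where $k_0=O(n+N)$.
\end{proposition}

Each team will simulate the plant in rounds of $O(T)$ steps. One round amounts to a convolution in time, which interpolation breaks into $2T$ independent matrix-vector products.\footnote{Identity \eqref{eq:toom} below is the transposed Toom--Cook algorithm \cite{winograd}, and its use on blocks resembles partitioned frequency-domain filtering \cite{soo}.} Each product is carried out by $b\le T$ consecutive nodes, which use different gains at each step.

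\begin{proof}
A \emph{word} is a vector in $\mathbb{R}^w$. Different teams use separate registers. Number the nodes of a team $0,\dots,bT-1$, so that position $aT+h$ is node $h$ of cell $a$.

\smallskip\noindent\textit{Step 1: Two ways of moving data.}
Join consecutive positions by paths with at most three edges, and insert waiting so that each link takes exactly three steps. Since degrees are bounded, each node lies on $O(1)$ links. Suppose each position holds $O(1)$ words. By shifting copies of them left and right and accumulating what passes, every position can compute $O(1)$ words that are arbitrary linear functions of the data fewer than $T$ positions away. This takes $O(T)$ steps, and we call it a \emph{local operation}.

The \emph{transposition} moves the data at position $aT+h$ to position $hb+a$. If $T=\mu$, then $b=1$ and nothing moves. Otherwise the district is $T$-routable. The transpositions of its disjoint teams extend to one permutation of the district, and that of the extra team to another. By (F4), all transpositions, or their inverses, can be performed in $O(T)$ steps with $O(1)$ packets at each node.

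For both operations, carrying more words per position multiplies the storage but does not change the number of steps.

\smallskip\noindent\textit{Step 2: Coordinates.}
Put $\bA$ in rational canonical form. Let $\bA'$ collect the companion blocks of size greater than $T$ and $\bA''$ the others, and split $\bx=(\bx',\bx'')$ accordingly. The invariant factors divide one another, so $\bA''$ is annihilated by a monic polynomial of degree $T$. Thus $T$ consecutive values of any linear function of $\bx''$ determine all its later values.

For a block of $\bA'$ of size $\nu>T$, take a row $\mathbf{g}$ whose iterates $\mathbf{g}(\bA')^t$, $0\le t<\nu$, span the coordinates of the block. Keep the rows $\mathbf{g}(\bA')^{jT}$ with $0\le j<\lceil\nu/T\rceil$. Over all blocks we keep at most $2n/T\le wb$ rows. Padding with zeros, we obtain a linear function $\bxi[k]$ of $\bx'[k]$, made of $b$ words $\bxi_a[k]$, such that $\bxi[k],\dots,\bxi[k+T-1]$ determine $\bx'[k]$.

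Let $\bet_a[k]$ be a word, linear in $\bx[k]$, that is to be made available at node $0$ of cell $a$. We specify it in Step 4. Write $\bet_a=\bet'_a+\bet''_a$, the two terms depending on $\bx'$ and $\bx''$.

\smallskip\noindent\textit{Step 3: One round.}
A round has $P=cT$ steps, where the integer $c\ge3$ is fixed below. For $k$ a multiple of $P$, the \emph{checkpoint} of cell $a$ at time $k$ consists of the three lists
\begin{equation}
\big(\bxi_a[k+t]\big)_{0\le t<2T},\qquad \big(\bet''_a[k+t]\big)_{0\le t<T},\qquad \big(\bet_a[k+t]\big)_{0\le t<P}.
\label{eq:check}
\end{equation}
Each list is spread evenly and in order over the cell, for a total of $c+3$ words per node. Assuming that the checkpoints at time $k$ are correct, we compute those at time $k+P$.

Let $\bzeta_a[k]$ stack the $c+2$ words $\bxi_a[k+P+jT]$, $j=0,1$, and $\bet'_a[k+P+jT]$, $0\le j<c$. Let $\bzeta[k]$ stack these over $a$. It is a fixed linear function of $\bx'[k]$, so there are matrices $\mathbf{B}_\tau$ with
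\[
\bzeta[k']=\sum_{\tau=0}^{T-1}\mathbf{B}_\tau\,\bxi[k'+\tau]\qquad\text{for every } k'.
\]
Fix distinct real numbers $\omega_0,\dots,\omega_{2T-1}$. There are unique vectors $\bu_s$ with $\bxi[k+t]=\sum_s\omega_s^t\bu_s$ for $0\le t<2T$. Substituting gives
\begin{equation}
\bzeta[k+t]=\sum_{s=0}^{2T-1}\omega_s^t\,\bv_s\quad(0\le t<T),\qquad\text{where}\quad \bv_s=\Big(\sum_{\tau=0}^{T-1}\omega_s^\tau\mathbf{B}_\tau\Big)\bu_s.
\label{eq:toom}
\end{equation}
Write $\bu_{s,a}$ and $\bv_{s,a}$ for the blocks belonging to cell $a$. The round has five stages.
\begin{enumerate}
\item Position $aT+h$ computes $\bu_{2h,a}$ and $\bu_{2h+1,a}$. They depend only on the checkpoint of cell $a$, so this is a local operation.
\item The team performs the transposition. Now $\bu_{2h}$ and $\bu_{2h+1}$ lie entirely at positions $hb,\dots,hb+b-1$.
\item Position $hb+a$ computes $\bv_{2h,a}$ and $\bv_{2h+1,a}$. This is a local operation because $b\le T$.
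\item The team performs the inverse transposition. Now cell $a$ holds $\bv_{s,a}$ for all $s$.
\item By \eqref{eq:toom}, these blocks determine $\bzeta_a[k+t]$ for $0\le t<T$. Together with the stored values of $\bet''_a$, they determine the next checkpoint of cell $a$, which one more local operation computes.
\end{enumerate}
The stages take $O(T)$ steps, with a constant that does not depend on $c$. Choose $c=c(\Delta)$ so that they finish in fewer than $P$ steps. The old checkpoint is kept until the round ends and is then overwritten. Each node stores $O(1)$ words, and every working register is written before it is read.

\smallskip\noindent\textit{Step 4: Output.}
The word $\bet_a[k+t]$ in \eqref{eq:check} is held by node $\lfloor t/c\rfloor$ of its cell. Send it along the links to node $0$, starting at time $k+t-3\lfloor t/c\rfloor\ge k$. It arrives at time $k+t$. Different words have different arrival times, so they never occupy the same register.

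If an assigned row $\bl$ has node $h$ as its outlet, let the corresponding entry of $\bet_a[k]$ be $\bl\bA^{3h}\bx[k]$. A second delay line along the links carries $\bet_a$ from node $0$ through the cell. It delivers $\bl\bA^{3h}\bx[k-3h]=\bl\bx[k]$ to node $h$ at time $k$.

\smallskip\noindent\textit{Step 5: Loading checkpoints from the measurements.}
We use the multi-sensor observable decomposition of \cite{MS18}, one scalar measurement at a time. Root a spanning tree of $\cG$, and list the rows $\bc_1,\bc_2,\dots$ of $\bC$ in order of nondecreasing depth of their nodes. Let $\mathcal{Y}_j$ be the span of all $\bc_i\bA^t$ with $i\le j$ and $t\ge0$, with $\mathcal{Y}_0=\{\mathbf{0}\}$. Put $t_j=\dim\mathcal{Y}_{j-1}$ and $o_j=\dim\mathcal{Y}_j-t_j$. Each $\mathcal{Y}_j$ is invariant under right multiplication by $\bA$, and
\[
\mathcal{Y}_j=\mathcal{Y}_{j-1}+\operatorname{span}\{\bc_j\bA^t:0\le t<o_j\}.
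\]
Sample measurement $j$ at times $t_j,\dots,t_j+o_j-1$. This takes one scalar sample per step, for at most $n$ steps. By induction on $j$, the samples determine $\mathbf{g}\bx[t]$ for all $\mathbf{g}\in\mathcal{Y}_j$ and all $t\ge t_j$. By observability, they determine $\bx[t]$ linearly for all $t\ge n$.

Pass each sample up the tree, one edge per step, and then down from the root to all nodes. A later sample starts no closer to the root than an earlier one, so samples never collide, and two scalar registers per node suffice. Every node has seen every sample by time $n+2N$.

Let $E$ be the least multiple of $P$ with $E\ge n+2N+2$. Then $E=O(n+N)$, since $T\le\mu\le2n$. A node's share of the checkpoints at time $E$ is linear in $\bx[E]$, and hence in the samples. The node accumulates this share in $O(1)$ words, cleared at the first step, as the samples pass. At time $E$ it replaces its checkpoint registers by the result. The procedure is repeated with period $E$.

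The checkpoints at time $E$ are correct whatever the initial states. By Step 3 all later checkpoints are correct, and by Step 4 the outputs are correct from time $E+3T$ on.
\end{proof}

It remains to carry a function from its outlet to the nodes of a tree. A delay can be offset by predicting ahead at the outlet, provided that all recipients see the same delay. This is the zero-skew requirement of clock distribution \cite{charikar}, and the usual recursive halving meets it.

\begin{lemma}
\label{lem:relay}
Let a scalar signal be available at a node $v$ of a tree $\cT$ in $\cG$. With $O(\Lambda)$ scalar registers at each node of $\cT$, the signal can be made available at all nodes of $\cT$ with one common delay $\delta=O(N)$. No registers are needed if $\cT$ is a single node.
\end{lemma}

\begin{proof}
Let $\cT$ have $\nu\ge1$ edges, and choose $s$ with $2\nu\le2^s<4\nu$. Follow a depth-first tour from $v$, repeating it if necessary, to get a walk with positions $0,\dots,2^s-1$. Each node occupies between $1$ and $2\Delta$ positions.

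For $j=s-1,\dots,0$, suppose that all positions divisible by $2^{j+1}$ have the signal with a common delay. Each of them feeds two delay lines of length $2^j$. One runs $2^j$ positions forward. The other runs $2^{j-1}$ positions forward and comes back, or stays in place if $j=0$. Then all positions divisible by $2^j$ have the signal with a common delay. Each $j$ costs at most three registers per position, and the final delay is $2^s-1$.
\end{proof}

\section{Main Result}
\begin{theorem}
\label{thm:main}
Let $\cG$ and the sets $\cR_i$ satisfy Assumption \ref{as:graph}, and let $\kappa$ be the cut order.
\begin{itemize}
\item[(i)] Every functionally detectable triple $(\bA,\bC,\bL)$ has a periodic observer of order $O(\kappa\log^4(Nn))$ whose errors decay exponentially. If $(\bA,\bC)$ is observable, the errors can be made zero after $O(n+N)$ steps.
\item[(ii)] If $(\bA,\bC)$ satisfies Assumption \ref{as:lower}, then for almost every $\bL$, every observer has order at least $\kappa/(4\Delta+9)$.
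\end{itemize}
Consequently,
\[
\frac{\kappa}{4\Delta+9}\ \le\ q^\star\ \le\ O\big(\kappa\log^4(Nn)\big).
\]
\end{theorem}

\begin{proof}
Suppose first that $(\bA,\bC)$ is observable, with state dimension at most $n$. Take the districts of Lemma \ref{lem:districts} and the triples of Lemma \ref{lem:assign}. For each triple $(f,Z,\cT)$, choose an outlet in $Z\cap\cT$, and let $\delta$ be the delay given by Lemma \ref{lem:relay}. Assign the row $\bl_f\bA^\delta$ to $Z$, where $\bl_f$ is row $f$ of $\bL$.

Each cell receives $O(\kappa\Lambda^3)$ rows, and $w=4\kappa$. So $O(\Lambda^3)$ parallel copies of Proposition \ref{prop:design} serve one level, and all $O(\Lambda)$ levels together need $O(\kappa\Lambda^4)$ states per node. Each node lies in $O(\kappa\Lambda^3)$ trees that have an edge, so the relays also need $O(\kappa\Lambda^4)$ states per node. The combined system is periodic. After $O(n+N)$ steps, each node of each tree has $\bl_f\bA^\delta\bx[k-\delta]=\bl_f\bx[k]$ at time $k$. By Lemma \ref{lem:assign}(i), all requests are met.

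Now let the triple be only functionally detectable. Let $\boldsymbol{\Pi}$ be the spectral projection of $\bA$ for the eigenvalues of modulus at least $1$. Then $\bL(\mathbf{I}-\boldsymbol{\Pi})\bx[k]$ decays exponentially, so it suffices to estimate $\bL\boldsymbol{\Pi}\bx[k]$. For unobservable $\bx$, the sequence $\bL\boldsymbol{\Pi}\bA^k\bx$ tends to zero and contains only modes of modulus at least $1$, so it vanishes. Thus $\bL\boldsymbol{\Pi}$ is defined on the quotient by the unobservable subspace, and the previous construction applies to that quotient. This proves (i).

Part (ii) is Proposition \ref{prop:lower}. To deduce the lower bound on $q^\star$, take $\bA=\operatorname{diag}(1,2,\dots,n)$ with a single scalar measurement, the sum of the states. This pair is observable and satisfies Assumption \ref{as:lower}.
\end{proof}

On grids the districts can be written down directly, and no logarithm is lost.

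\begin{theorem}
\label{thm:grid}
Let $\cG$ be the $N_1\times N_2$ grid, with $N_1\le N_2$ and $N=N_1N_2\ge2$. Let the sets $\cR_i$ be disjoint and of the same size $r$, where $1\le r\le n/2$. Put
\[
Q=(r^2n)^{1/3}+\sqrt{rn/N_1}+n/N.
\]
\begin{itemize}
\item[(i)] Every functionally detectable triple has a periodic observer of order $O(Q)$.
\item[(ii)] If $\bA$ has $n$ distinct eigenvalues of modulus at least $1$ and all $p_i\le r$, then for almost every $\bL$, every observer has order $\Omega(Q)$ and every time-invariant observer has order $\Omega(\sqrt{rn})$.
\end{itemize}
In particular, $q^\star=\Theta(Q)$, with absolute constants.
\end{theorem}

\begin{proof}
(i) Reduce to an observable pair as above. Let $t=\lceil Q/r\rceil$ and $w=4rt$, so that $w=O(Q)$. Cut each side of the grid that has length at least $t$ into intervals with lengths in $[t,2t)$, and leave a shorter side whole. The resulting rectangles have at least $t^2$, $N_1t$ or $N$ nodes, according to whether two sides, one side or no side has length at least $t$. By the choice of $t$, each of these three numbers is at least $n/(rt)=4n/w$.

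Routing first along rows and then along columns shows that each rectangle is $4t$-routable. Also, $\mu=\lceil n/(2rt)\rceil\le t^2$. So the rectangles are $(w,T)$-districts for $T=\min\{4t,\mu\}$. The nodes of a cell make $rT\le w$ requests in all. Proposition \ref{prop:design} meets them, with each requesting node as the outlet.

(ii) Assumption \ref{as:lower} holds and $m=Nr$. By Proposition \ref{prop:lower}, it suffices to show $\kappa=\Omega(Q)$. By \eqref{eq:global}, $\kappa$ is at least the first term of $Q$ and at least the third. Write the second term as $rs$, with $s=\sqrt{n/(rN_1)}$, and suppose it exceeds the other two. Then $1<s<N_2$.

Let $S$ consist of the first $\lceil s\rceil$ columns, each with $N_1$ nodes, so that $|\partial S|\le N_1$. If $|S|>n/\kappa$, then $\kappa>n/(2sN_1)=rs/2$. Otherwise \eqref{eq:cutA} gives $rsN_1\le\kappa N_1$. In both cases $\kappa\ge rs/2$.
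\end{proof}

For $r=1$ and a square grid with $N\ge n^{2/3}$, Theorem \ref{thm:grid} gives $q^\star=\Theta(n^{1/3})$. On the instances in part (ii), constant gains require order $\Omega(n^{1/2})$, and the design of \cite{MS17}, applied to all the requested functions, has order $n$.

\begin{remark}
The cut order is explicit in other cases too. If all nodes request the same $m$ functions, as in \cite{MS17}, then $\kappa=\Theta(m+n/N)$. Indeed, every $q\ge m$ with $q>n/N$ satisfies both conditions. If $\cV$ has expansion $\varphi$, then for every request pattern
\[
\kappa=\Theta\big(r_{\max}+n/N+(m/N)^{2/3}n^{1/3}\big),
\]
with constants depending also on $\varphi$. Here $q\ge r_{\max}/\varphi$ handles the sets with $|S|\le N/2$, while $q\ge2n/N$ and $\sqrt{q^3/n}\ge2m/N$ handle the others. In both cases the lower bounds come from \eqref{eq:global} and from \eqref{eq:cutA} for a single node.
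\end{remark}

\begin{remark}
The lower bounds for time-varying observers extend to a class of nonlinear ones. Replace the right-hand sides of \eqref{eq:obs} by differentiable, time-varying functions of the same arguments. Suppose that, for some fixed initial states of the nodes and all $\bx[0]$ near some $\bar{\bx}$, the errors are at most $\varepsilon_k\|\bx[0]-\bar{\bx}\|$, where $\varepsilon_k\to0$. Linearizing along the trajectory from $\bar{\bx}$ gives a system \eqref{eq:obs} of the same order whose errors tend to zero when the nodes start at zero. Section \ref{sec:lower} uses nothing more.
\end{remark}

\section{Conclusion}
On connected undirected networks of bounded degree, with at most $n/2$ requests per node, two families of cut inequalities determine the worst-case minimal order of a distributed functional observer up to a factor $O(\log^4(Nn))$. This holds however the requests are shared among clusters. For grids with disjoint requests of equal size, the order is determined up to a constant, and periodic gains can be better than constant gains by a power of the state dimension.

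The lower bounds concern generic functions under Assumption \ref{as:lower}; structured functions or richer measurements can permit smaller orders. The design assumes a common clock and exact arithmetic. We have not bounded its sensitivity to noise or the cost of computing the districts. It remains open how much of the logarithmic gap is necessary, and what replaces the cut order on directed graphs and on graphs of unbounded degree.

\end{document}
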